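# The Multiple Depot Ring-Star Polytope: A Short Proof of Its Dimension and of Four Families of Facets

Claude

*Autonomous unpublished manuscript*

**Abstract** The Multiple Depot Ring-Star Problem (MDRSP) asks for rings through depots and customers, together with an assignment of the customers that the rings miss. Sundar and Rathinam computed the dimension of the polytope of their integer formulation. They showed that it has facets given by non-negativity constraints (with at least four customers), sub-tour elimination constraints (on at least two customers), two-customer path elimination constraints (for a split of the depots into two non-empty parts), and 2-matching inequalities (with an odd number, at least three, of disjoint teeth between customers). Their proof lifts the corresponding theorems for the multiple depot traveling salesman polytope. We prove all of these results directly, with no lifting and no result about another polytope. Solutions that visit at most two customers form a triangular basis, which gives the dimension. Rings with at most three customers settle the first three families, and local changes to one type of ring settle the fourth.

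## 1 Introduction

In the Multiple Depot Ring-Star Problem (MDRSP), every customer must either lie on a ring through a depot or be attached to a depot or to a customer on a ring. The problem models the design of optical networks and the collection of data by autonomous vehicles [10]. Branch-and-cut algorithms for it rely on strong valid inequalities, and hence on the facial structure of its polytope.

The single depot polytope was studied by Labbé et al. [7], and a capacitated problem with several rings by Baldacci et al. [1]. Requiring every customer to be visited gives the multiple depot traveling salesman problem (MDTSP). Its polytope was analyzed by Benavent and Martínez [4], who derive some of its facets from those of the traveling salesman polytope (see [6] for the latter).

The closest work is that of Sundar and Rathinam [10]. Their main polyhedral result consists of a dimension formula and four families of facets (Corollary 1 and Propositions 2–5 in [10]). They regard the MDTSP polytope as a face of the MDRSP polytope and import its dimension and four facet theorems from [4]. They then lift these through a chain of intermediate polytopes, releasing one customer at a time. The same authors use a similar scheme for a clustered problem in [11]. We know of no other proof for the MDRSP.

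In this article, we start from the solution that visits no customer. Solutions near it have so few non-zero coordinates that the coefficients of a linear equation can be read off one at a time. This removes both the lifting induction and the five imported theorems.

The tools are classical. Identifying a facet by the equations that hold on it is the usual indirect method [9, Sec. I.4]. Out-and-back trips and triangles through a fixed vertex are familiar test solutions. So are pairs of cycles that differ by one inserted vertex; see [3] for the circuit polytope, where visits are also optional. Our contribution is the choice of coordinates and solutions that makes the whole argument short.

## 2 Problem Description

Let $D$ be a set of $n\ge1$ depots, $T$ a set of $u\ge1$ customers, and $V=D\cup T$. The edge set $E$ consists of all pairs of distinct vertices that contain a customer. A *ring* $(d,v_1,\dots,v_p)$, $p\ge 1$, leaves the depot $d$, visits the distinct customers $v_1,\dots,v_p$ in order and returns to $d$. The ring $(d,v)$ uses the edge $dv$ twice.

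A *ring solution* is a possibly empty family of rings with no customer in common, together with an assignment of each unvisited customer to a depot or to a visited customer.

## 3 Mathematical Formulation

We use the formulation of [10], leaving out the assignment variables of the depots, which are constants there. The variable $x_e$ counts the uses of $e\in E$. For $i\in T$ and $j\in V$, the variable $y_{ij}$ indicates that $i$ is assigned to $j$, and $y_{ii}=1$ means that $i$ is visited.

Write $\gamma(S)$ and $\delta(S)$ for the sets of edges with two ends and with exactly one end in $S$. Write $x(F)=\sum_{e\in F}x_e$, and $x(A:B)$ for the sum over the edges between $A$ and $B$. For $D'\subset D$, put $D''=D\setminus D'$. A vector $(x,y)$ is *feasible* if

$$x(\delta(i))=2y_{ii}\qquad \forall i\in T,\tag{1}$$

$$\sum_{j\in V}y_{ij}=1\qquad \forall i\in T,\tag{2}$$

$$x(\delta(S))\ge 2\sum_{j\in S}y_{ij}\qquad \forall S\subseteq T,\ i\in S,\tag{3}$$

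$$x(D':j)+3x_{jk}+x(k:D'')\le 2(y_{jj}+y_{kk}),\tag{4}$$

$$x(D':j)+2x(\gamma(U))+x(k:D'')\le 2\sum_{v\in U}y_{vv}-\sum_{b\in S}y_{ab},\tag{5}$$

and all variables are binary, except that $x_e\in\{0,1,2\}$ on edges at a depot. Constraints (4) and (5) range over distinct $j,k\in T$ and $D'\subset D$. In (5), also $a\in S\subseteq T\setminus\{j,k\}$ and $U=S\cup\{j,k\}$. The formulation places no limit on the number of rings (but see Remark 1).

We need the fact that every ring solution is feasible. Equations (1) and (2) are immediate. For (3), if $i$ is assigned to a customer of $S$, then the ring through that customer contains a depot and so crosses $\delta(S)$ at least twice. The other two constraints are checked next.

### 3.1 Path elimination constraints

Constraints of the type (4) and (5) go back to Laporte et al. [8]. Consider a ring solution. If $x_{jk}=0$, then (4) follows from (1). If $x_{jk}=1$, then $j$ and $k$ lie on one ring, whose depot belongs to only one of $D'$ and $D''$. The left side of (4) is then at most $4$, and the right side equals $4$.

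By (1), constraint (5) is equivalent to
$$x(D':j)+x(k:D'')+\sum_{b\in S}y_{ab}\le x(\delta(U)).$$
The first two terms count distinct edges of $\delta(U)$, so we may assume that $y_{ab}=1$ for some $b\in S$. Follow the ring through $b$ in both directions until it leaves $U$. If both exits were counted by the first two terms, one would join $j$ to $D'$ and the other $k$ to $D''$, and the ring would contain two depots. So one exit is not counted, and (5) holds.

### 3.2 The 2-matching inequalities

Let $H\subseteq T$. Let $\mathcal T\subseteq\delta(H)$ consist of $t$ pairwise disjoint edges between customers, called *teeth*, where $t\ge3$ is odd. The 2-matching inequality, which originates with Edmonds [5], is

$$x(\gamma(H))+x(\mathcal T)\le\sum_{i\in H}y_{ii}+\frac{t-1}{2}.\tag{6}$$

Summing (1) over $H$ gives $2x(\gamma(H))+x(\delta(H))=2\sum_{i\in H}y_{ii}$. Hence $x(\delta(H))$ is even, and (6) takes the well-known parity form (compare [2])

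$$x(\delta(H)\setminus\mathcal T)+\sum_{e\in\mathcal T}(1-x_e)\ge1.\tag{7}$$

For a feasible vector, the left side is a non-negative odd integer. Thus (6) is valid.

## 4 Polyhedral Analysis

Let $P$ be the convex hull of the feasible vectors. The following statement collects Corollary 1 and Propositions 2–5 of [10].

**Theorem 1 (Sundar and Rathinam)** *The polytope $P$ has dimension $\binom u2+u^2+2u(n-1)$. Each of the following induces a facet of $P$:*

1. *$x_e\ge0$, for $e\in E$, when $u\ge4$;*
2. *inequality (3), for $i\in S\subseteq T$ with $|S|\ge2$;*
3. *inequality (4), for distinct $j,k\in T$ and $\emptyset\ne D'\subsetneq D$;*
4. *inequality (6), for $H$ and $\mathcal T$ as in Sec. 3.2 (which forces $u\ge6$).*

Fix a depot $r$. Equations (1) and (2) express $y_{ii}$ and $y_{ir}$ as affine functions of the other variables. We delete these $2u$ coordinates, which preserves the dimension of every face, and regard $P$ as a subset of $\mathbb R^N$ with
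$$N=\binom u2+nu+u(u+n-2)=\binom u2+u^2+2u(n-1).$$

From now on, *unvisited customers are assigned to $r$ unless we say otherwise*. A ring therefore specifies a solution, and the solution with no ring is the origin. We write a linear function on $\mathbb R^N$ as
$$f=\sum_{e\in E}\alpha_ex_e+\sum_{i\in T}\ \sum_{j\in V\setminus\{i,r\}}\beta_{ij}y_{ij}.$$

Each coordinate has an *elementary solution*, given in the table. Here $i$ and $j$ are distinct customers and $d$ is a depot. In the last two rows, $d$ may be chosen freely.

| Coordinate | Elementary solution | Value of $f$ |
|---|---|---|
| $y_{id}$, $d\neq r$ | no ring, $i$ assigned to $d$ | $\beta_{id}$ |
| $x_{di}$ | ring $(d,i)$ | $2\alpha_{di}$ |
| $x_{ij}$ | ring $(d,i,j)$ | $\alpha_{ij}+\alpha_{di}+\alpha_{dj}$ |
| $y_{ij}$ | ring $(d,j)$, $i$ assigned to $j$ | $\beta_{ij}+2\alpha_{dj}$ |

**Lemma 1** *If $f$ vanishes on one elementary solution for each coordinate, then $f=0$.*

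*Proof* Read the table from top to bottom. Each value involves the coefficient of its own coordinate, and otherwise only coefficients already known to be zero. □

**Corollary 1** $\dim(P)=N$.

*Proof* A hyperplane containing $P$ would pass through the origin and all elementary solutions, contrary to Lemma 1. □

Given a valid inequality, call a feasible solution *tight* if it satisfies the inequality with equality. We use the indirect method in the following form.

**Facet test.** *Suppose that some but not all feasible solutions are tight, and choose a coordinate $z$. If $f=0$ is the only linear function that has no $z$-term and is constant on the tight solutions, then the inequality induces a facet.*

Indeed, once $z$ is deleted, the tight solutions lie in no hyperplane of $\mathbb R^{N-1}$. The proper face that they span therefore has dimension $N-1$.

In each proof below, $f$ is constant on the tight solutions, one named coefficient is zero, and we show that $f=0$. In Propositions 1–3 the origin is tight, so $f$ *vanishes* on the tight solutions.

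**Proposition 1** *The inequality $x_e\ge0$ induces a facet if $e$ joins two customers, or if $n\ge2$, or if $u\ge4$.*

*Proof* A ring through $e$ is not tight. Apply the test with $\alpha_e=0$. If $e$ joins two customers or $n\ge2$, every coordinate other than $x_e$ has an elementary solution that avoids $e$, and the table gives $f=0$.

It remains to treat $n=1$, $e=rj$ and $u\ge4$. The elementary solutions that do not visit $j$ show that all coefficients vanish, except possibly $\alpha_{ij}$ and $\beta_{ij}$ for $i\in T\setminus\{j\}$. The rings $(r,a,j,b)$ give $\alpha_{aj}+\alpha_{bj}=0$ for all distinct $a,b\in T\setminus\{j\}$. There are at least three such customers, so every $\alpha_{aj}$ is zero. Choosing $a,b\ne i$ and assigning $i$ to $j$ now gives $\beta_{ij}=0$. □

**Proposition 2** *Inequality (3) induces a facet for $i\in S\subseteq T$ with $|S|\ge2$.*

*Proof* Fix $s\in S\setminus\{i\}$. The ring $(r,s)$ is not tight. Apply the test with $\beta_{is}=0$. For $j\in S\setminus\{i,s\}$, the ring $(r,s,j)$ gives a tight solution whether $i$ is assigned to $s$ or to $j$. Hence $\beta_{ij}=0$ for all $j\in S\setminus\{i\}$.

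Now take any elementary solution. If it visits no customer of $S$, it is tight. Otherwise $x(\delta(S))=2$, because its ring has at most three edges. It is then tight unless $i$ is assigned to $r$. In that case, reassigning $i$ to a visited customer of $S$ makes it tight without changing $f$. So $f$ vanishes on every elementary solution, and Lemma 1 applies. □

**Proposition 3** *Inequality (4) induces a facet for distinct $j,k\in T$ and $\emptyset\ne D'\subsetneq D$.*

*Proof* Let $d'$, $d''$ and $v$ range over $D'$, $D''$ and $T\setminus\{j,k\}$. The ring $(d'',j)$ is not tight. Apply the test with $\alpha_{jk}=0$.

Elementary solutions that visit neither $j$ nor $k$ are tight, so $\alpha$ vanishes on all edges that avoid $j$ and $k$. The following rings are also tight, and give in turn

$$\begin{aligned}
(d',j),\ (d'',k):&\qquad \alpha_{d'j}=\alpha_{d''k}=0,\\
(d',j,k),\ (d'',k,j):&\qquad \alpha_{d'k}=\alpha_{d''j}=0,\\
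(d',j,k,v),\ (d'',k,j,v):&\qquad \alpha_{kv}=\alpha_{jv}=0.
\end{aligned}$$

Thus $\alpha=0$. Every customer lies on a tight ring with no other customer, and the assignment of unvisited customers does not affect (4). Hence every $y$-coordinate has a tight elementary solution, and $\beta=0$. □

**Proposition 4** *Inequality (6) induces a facet for all $H$ and $\mathcal T$ as in Sec. 3.2.*

*Proof* By (7), a solution is tight if its crossings of $\delta(H)$ are all the teeth but one, or all the teeth and one further edge. The origin is not tight. Apply the test with $\alpha_{e_0}=0$ for a fixed tooth $e_0$.

Take any depot $d$, and list the teeth in any order as $a_1b_1,\dots,a_tb_t$, with $a_1,\dots,a_t\in H$. Since $t-1$ is even, we can form the *zigzag*
$$(d,\ \ b_1,a_1,a_2,b_2,\ \ \dots,\ \ b_{t-2},a_{t-2},a_{t-1},b_{t-1}),$$
which omits the tooth $a_tb_t$ and is tight. Call $H$ and $V\setminus H$ the two *sides*. Inserting an unvisited customer into a ring edge that lies within its own side changes no crossing, so it preserves tightness.

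*Claim. Let $e$ be an edge inside $H$, or an edge from a depot to $T\setminus H$. For every customer $v$ not on $e$, some tight ring uses $e$ and misses $v$.*

To see this, take a zigzag that omits the tooth at $v$, or any tooth if $v$ is on none. List first the remaining teeth that meet $e$, and use the depot of $e$ if it has one. Then insert the unvisited ends of $e$ consecutively, into $a_1a_2$ if $e$ lies inside $H$ and into $db_1$ otherwise. This proves the claim.

If $v$ is on the same side as such an edge $e=wz$, inserting $v$ into $e$ gives a second tight ring. Therefore
$$\alpha_{vw}+\alpha_{vz}=\alpha_{wz}.\tag{8}$$

*Assignments.* Let $v\in T$ and $j\in V\setminus\{v,r\}$. Each side has at least three customers, so $j$ lies on an edge as in the claim that avoids $v$. Hence some tight ring contains $j$ and misses $v$. Reassigning $v$ from $r$ to $j$ gives $\beta_{vj}=0$.

*Edges inside $H$.* Given distinct $v,w\in H$, choose a third vertex $z\in H$. Adding (8) to the same equation with $v$ and $w$ exchanged gives $\alpha_{vw}=0$.

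*Edges outside $H$.* For $v\in T\setminus H$ and $d\in D$, adding the ring $(d,v)$ to a zigzag that misses $v$ gives $\alpha_{dv}=0$. Now (8) with $z=d$ gives $\alpha_{vw}=0$ for distinct $v,w\in T\setminus H$.

*Edges of $\delta(H)$.* Only these coefficients remain. Put $A=\sum_{e\in\mathcal T}\alpha_e$. A zigzag omitting the tooth $e$ has value $A-\alpha_e$. Taking $e=e_0$ shows that the constant value of $f$ is $A$, and so $\alpha_e=0$ for every tooth.

Finally, let $vw\in\delta(H)\setminus\mathcal T$ with $v\in H$. Choose a tooth $ab$ with $a\in H$ and $b\ne w$, taking the tooth at $v$ if there is one. Take a zigzag that omits $ab$. If necessary, make it pass through $w$ by choosing $w$ as its depot or by inserting $w$ next to the depot. This ring misses $v$, $a$ and $b$, and it has an edge $wz$ with $z\notin H$. Replace that edge by the path $w,v,a,b,z$, or by $w,a,b,z$ if $v=a$. The new ring crosses $\delta(H)$ exactly in the teeth and in $vw$. It is tight and has value $A+\alpha_{vw}$, so $\alpha_{vw}=0$. □

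Corollary 1 and Propositions 1–4 prove Theorem 1.

*Remark 1* The formulation also admits paths that join two depots through a single customer [10]. Our proofs never use them. Every solution used has at most one ring, except where the ring $(d,v)$ is added to a zigzag in Proposition 4. If $n\ge2$, that zigzag can be based at a depot other than $d$. Theorem 1 therefore also holds for the convex hull of the ring solutions alone. For $n\ge2$, it continues to hold if we allow at most $n$ rings, or at most one ring per depot.

## 5 Conclusion

We have given a self-contained proof of the dimension formula and the four facet families of [10], under the original hypotheses. Placing the origin at the solution with no ring makes both the lifting argument and the polyhedral theory of the MDTSP unnecessary. The proof also shows that the non-negativity facets need no lower bound on the number of customers once there are two depots.
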